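# Accelerated gradient descent: A short proof of the bound for gradient restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moursi, Pavlovic and Vavasis showed that, for smooth convex functions of one variable, the gradient restart heuristic improves the $\mathcal O(1/k^2)$ bound of accelerated gradient descent. We give a short, self-contained proof of their theorem that uses neither a Lyapunov function nor the classical convergence rate. It rests on the fact that the gradient steps do not grow until the method reaches a minimizer. One induction then gives both the rate between restarts and a contraction of the distance to the solution set at each restart. The proof yields the stated constants for every admissible parameter sequence. It also covers the original scheme of O'Donoghue and Candès, which discards the last iterate.

## 1. Introduction

Nesterov's accelerated gradient descent (AGD) [8] takes each gradient step from a point extrapolated from the two latest iterates. This momentum lowers the worst-case error after $k$ steps to $\mathcal O(1/k^2)$, but it can also carry the iterates past a minimizer. A common remedy is to restart, that is, to drop the momentum and begin a new run.

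O'Donoghue and Candès [9] proposed restarting whenever the latest step points uphill, as measured by the latest gradient. The test is cheap and requires no growth constant. Moursi, Pavlovic and Vavasis [7, Theorems 8 and 9] justified it in dimension one, with a bound that improves on the classical one as restarts accumulate.

Our standing assumption is that

$$f:\mathbb R\to\mathbb R \text{ is convex,}\quad f' \text{ is } L\text{-Lipschitz with } L>0,\quad S:=\operatorname{Argmin} f\neq\varnothing. \tag{1}$$

We write $f^*$ for the minimum value and $d(x)$ for the distance from $x$ to $S$.

We give a simpler proof of the two theorems of [7], which appear below as Theorems 4 and 5. The proof in [7] imports the Lyapunov inequality of AGD and carries it across the restarts. We instead compare the gradient step and the momentum with the distance already travelled (Proposition 2). The first comparison gives the rate by one use of convexity. The second bounds the overshoot. No result from the literature is used in the proofs.

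## 2. Framework and Related Works

Fix a sequence $(t_k)_{k\in\mathbb N}$ such that $t_0=1$ and, for all $k\ge0$,

$$t_k\ge\tfrac{k+2}{2}\quad\text{and}\quad t_{k+1}^2-t_{k+1}\le t_k^2. \tag{2}$$

Examples are $t_k=(k+2)/2$ and $t_{k+1}=\big(1+\sqrt{1+4t_k^2}\big)/2$. Summing the second condition, and noting that it implies $(t_{k+1}-1)^2\le t_k^2$, we obtain

$$t_k^2\le t_0+\dots+t_k\quad\text{and}\quad t_k\le k+1. \tag{3}$$

Set $T:=\operatorname{Id}-\frac1Lf'$. Starting from $y_0=x_0$, AGD computes

$$x_{k+1}:=T(y_k),\qquad y_{k+1}:=x_{k+1}+\tfrac{t_k-1}{t_{k+1}}(x_{k+1}-x_k). \tag{4}$$

Let $x^*$ be the point of $S$ nearest to $x_0$. The classical bound [3, 8], which serves here only as a benchmark, is

$$f(x_k)-f^*\le\frac{2L(x_0-x^*)^2}{(k+1)^2}. \tag{5}$$

The Lipschitz condition enters our argument only through the following fact.

**Fact 1.** *Let $y\in\mathbb R$ and $s\in S$. Then $T(y)$ lies between $y$ and $s$, and $f(y)-f^*\le\frac L2(y-s)^2$.*

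*Proof.* By (1), $f'(y)$ lies between $0$ and $L(y-s)$. This is the first claim, and integration gives the second. ∎

### 2.1. Restarts

In one dimension, the gradient test of [9] calls for a restart at iteration $k$ if

$$f'(y_k)(x_{k+1}-x_k)>0. \tag{6}$$

Guarantees in higher dimensions typically change the method or assume more of the objective. Giselsson and Boyd [5] obtain an $\mathcal O(1/k^2)$ rate for a scheme that does not reset $(t_k)$. Fercoq and Qu [4] assume quadratic growth, and Hinder and Lubin [6] assume strong convexity, each with other restart rules. For the gradient test itself, Bao, Chen, Li and Shen [1] prove linear convergence under strong convexity, with step size below $1/L$. Bao, Chen, Li and Sun [2] construct a strongly convex function on $\mathbb R^2$ and a starting point for which the test is never triggered.

The work closest to ours is [7]. Pavlovic's thesis [10] returns to the subject in the setting of proximal methods. Our comparison is with the proof in [7], the only one whose details we know. That proof quotes the proximal gradient inequality and the monotonicity of

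$$t_k^2\big(f(x_{k+1})-f^*\big)+\tfrac L2(z_{k+1}-x^*)^2,\qquad z_{k+1}:=(1-t_k)x_k+t_kx_{k+1}.$$

It then compares $z_{k+1}$ with $x_{k+1}$ at each restart and telescopes through all the runs.

Several of our ingredients are not new. The sequence $(z_k)$ is standard; see, e.g., [3]. The observation that a run is monotone and restarts when it crosses the minimizer is from [7, Proposition 3 and Remark 4], and we reprove the part we need. The arithmetic comparing the final bound with (5) is a condensed form of that in [7]. Multiplying one contraction factor per run is customary under growth assumptions [4, 9]. Our contribution is Proposition 2 and its use in place of the Lyapunov analysis.

## 3. Contributions

We study the algorithm of [7].

> **Algorithm 1: AGD with Restarts**
>
> **Input:** $x_0\in\mathbb R$ and a sequence $(t_k)_{k\in\mathbb N}$ as in (2).
>
> **General step:** Perform (4) until (6) holds at some iteration $k$. Then keep $x_{k+1}$, set $y_{k+1}:=x_{k+1}$, and begin a new run from this point with the parameters $t_0,t_1,\dots$

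Iterates are numbered consecutively across runs. The restart iterations are denoted by $r_1<r_2<\cdots$, with $r_{p+1}:=\infty$ if there are only $p$ of them. As in [7], the algorithm stops when $x_k\in S$, and all statements concern the iterates that it generates. Appendix C shows that this convention can be dropped.

The key estimate is the following.

**Proposition 2.** *Let $x_0=0$, let $(x_j)$ and $(y_j)$ be given by (4), and set $g_j:=x_{j+1}-y_j=-f'(y_j)/L$. Suppose that $k\ge1$ and $g_0\ge\dots\ge g_{k-1}\ge0$. Then*

$$g_{k-1}\le\frac{8x_k}{(k+1)^2}\qquad\text{and}\qquad y_k-x_k\le\frac{2x_k}{k+3}. \tag{7}$$

*Proof.* Set $z_j:=x_j+t_j(y_j-x_j)$. Then $z_0=0$, and (4) gives

$$z_{j+1}=(1-t_j)x_j+t_jx_{j+1}=z_j+t_jg_j. \tag{8}$$

By the hypothesis and (3), for $j<k$ we have

$$z_{j+1}=t_0g_0+\dots+t_jg_j\ge t_j^2g_j\ge0. \tag{9}$$

Set $\lambda:=2-\frac1{k+3}$. We claim that $z_j\le\lambda x_j$ for all $j\le k$. This holds for $j=0$. Suppose that it holds for some $j<k$, and write $\theta:=1/t_j\in(0,1]$. Then $\lambda\ge2-\theta$ by (3), while (8) and (9) give

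$$\lambda x_j\ge z_j=z_{j+1}-t_jg_j\ge(1-\theta)z_{j+1}.$$

Using (8) once more,

$$\lambda x_{j+1}=(1-\theta)\lambda x_j+\theta\lambda z_{j+1}\ge\big((1-\theta)^2+\theta(2-\theta)\big)z_{j+1}=z_{j+1},$$

which proves the claim. In particular $x_k\ge0$, and

$$t_{k-1}^2g_{k-1}\le z_k\le2x_k,\qquad t_k(y_k-x_k)=z_k-x_k\le\tfrac{k+2}{k+3}\,x_k. \tag{10}$$

Now use $t_{k-1}\ge(k+1)/2$ and $t_k\ge(k+2)/2$. ∎

These two inequalities control an entire run.

**Proposition 3.** *Let $x_0\in\mathbb R$, let $(x_k)$ be given by Algorithm 1, and let $r:=r_1\le\infty$. Then:*

*(i) The bound (5) holds for all $k\le r+1$.*

*(ii) If $r<\infty$, then $d(x_{r+1})\le\frac{2}{r+3}\,d(x_0)$.*

*Proof.* See Appendix A. ∎

Applying Proposition 3 to each run gives the main results.

**Theorem 4 (a single restart).** *Let $(x_k)$ be given by Algorithm 1, and suppose that $r:=r_1<\infty$. Then:*

*(i) The bound (5) holds for all $k\le r+1$.*

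*(ii) $f(x_{r+2})\le f(x_{r+1})$.*

*(iii) For $r+3\le k\le r_2+1$,*

$$f(x_k)-f^*\le\left(\frac{4}{(k-r)(r+2)}\right)^2\frac{L(x_0-x^*)^2}{2}\le\frac{2L(x_0-x^*)^2}{(k+1)^2}.$$

*Proof.* See Appendix B. ∎

**Theorem 5 (multiple restarts).** *Let $(x_k)$ be given by Algorithm 1, let $p\ge2$, and suppose that $r_p<\infty$. For $r_p+2\le k\le r_{p+1}+1$,*

$$\begin{aligned}
f(x_k)-f^*&\le\left(\frac{2^{p+1}}{(k-r_p)(r_p-r_{p-1}+2)\cdots(r_2-r_1+2)(r_1+2)}\right)^2\frac{L(x_0-x^*)^2}{2}\\
&\le\frac{2L(x_0-x^*)^2}{(k+1)^2}.
\end{aligned}$$

*Proof.* See Appendix B. ∎

**Remark 6.** Theorem 5 holds for every sequence satisfying (2), whereas [7, Theorem 9] treats a single sequence. In both theorems our proof even allows $r_1+3$ in place of $r_1+2$. Three details matter when comparing with [7].

(a) The sequence in [7, Theorem 9] is printed as $t_k=(k+1)/2$, which conflicts with $t_0=1$. The proof there uses $t_k=(k+2)/2$.

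(b) Condition (2) is printed in [7] for $k\ge1$. The case $k=0$ is used there too, and it is needed: otherwise $t_1$, and hence $|y_2|$, could be arbitrarily large.

(c) In [7, (44b)], the point $x_{r_p+1}$ is assigned the index $r_p-r_{p-1}+1$ within its run, but its index is $r_p-r_{p-1}$. After this correction, that argument gives the factors $r_i-r_{i-1}+1$ for $i\ge2$. Proposition 3(ii) establishes the stated factors $r_i-r_{i-1}+2$.

**Remark 7.** The original scheme of [9], as described in [7, Remark 2], discards the last step at a restart and sets $x_{k+1}:=y_{k+1}:=x_k$. The analysis in [7] requires that this step be kept. Our estimate (13) below needs only that the new starting point lie between $x_k$ and $y_k$. Proposition 3 and its consequences therefore hold for the original scheme as well.

**Corollary 8.** *Every iterate of Algorithm 1 satisfies (5). Hence either the algorithm stops at a minimizer or $f(x_k)\to f^*$.*

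*Proof.* See Appendix B. ∎

## 4. Conclusion

The one-dimensional restart bound follows from two comparisons. Until a minimizer is reached, the $k$-th gradient step is at most $8/(k+1)^2$ times the distance travelled, and the momentum is at most $2/(k+3)$ times that distance. The first gives the classical rate within a run, and the second gives the gain at each restart. The argument relies on the ordering of the real line, and we make no claim about the gradient test in higher dimensions.

## Appendix A.

*Proof of Proposition 3.* Fact 1 gives (5) for $k=0$, and if $x_0\in S$ there is nothing more to prove. Otherwise, translate and reflect the line so that $x_0=0<x^*$. Consider the sequences (4), and let $q\ge1$ be the first index with $y_q\ge x^*$, or $q:=\infty$ if there is none.

For $j<q$ we have $g_j=-f'(y_j)/L\ge0$. Induction on (4), together with Fact 1, gives

$$x_j\le y_j\le x_{j+1}\le y_{j+1}\quad\text{and}\quad x_{j+1}\le x^*\qquad(j<q). \tag{11}$$

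So (6) fails for every $j<q$, and Algorithm 1 agrees with (4) up to $x_{q+1}$, unless it stops earlier. Since $f'$ is nondecreasing, (11) also shows that $(g_j)_{j<q}$ is nonincreasing. Thus (7) holds for $1\le k\le q$. For such $k$, convexity and $y_{k-1}\le x_k\le x^*$ give

$$f(x_k)-f^*\le-f'(x_k)(x^*-x_k)\le Lg_{k-1}(x^*-x_k)\le\frac{8L\,x_k(x^*-x_k)}{(k+1)^2}\le\frac{2L(x^*)^2}{(k+1)^2}.$$

This finishes the proof if $q=\infty$ or if the algorithm stops before computing $x_{q+1}$. Otherwise, (11) and Fact 1 give

$$x_q\le x^*\le x_{q+1}\le y_q, \tag{12}$$

and so, by (7),

$$|x_{q+1}-x^*|\le y_q-x_q\le\frac{2x^*}{q+3}. \tag{13}$$

By Fact 1, this implies (5) for $k=q+1$.

Finally, (12) shows that both factors in $f'(y_q)(x_{q+1}-x_q)$ are nonnegative. If both are positive, then $r=q$, and (13) gives (ii). If one vanishes, then $x_{q+1}=y_q\in S$ or $x_{q+1}=x_q=x^*$, and the algorithm stops without a restart. ∎

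## Appendix B.

*Proof of Theorems 4 and 5 and Corollary 8.* Theorem 4(i) is Proposition 3(i). Theorem 4(ii) follows from convexity, because $x_{r+2}=T(x_{r+1})$ lies between $x_{r+1}$ and $x^*$.

Set $r_0:=-1$. The run that starts at $x_{r_{i-1}+1}$ restarts at its own iteration $r_i-r_{i-1}-1$. By Proposition 3(ii), it multiplies the distance to $S$ by at most $2/(r_i-r_{i-1}+2)$. Now let $p\ge0$ and $r_p+2\le k\le r_{p+1}+1$. Proposition 3(i), applied to the run that starts at $x_{r_p+1}$, gives

$$f(x_k)-f^*\le\frac{2L\,d(x_{r_p+1})^2}{(k-r_p)^2}\le\left(\frac{2}{k-r_p}\prod_{i=1}^p\frac{2}{r_i-r_{i-1}+2}\right)^2\frac{L(x_0-x^*)^2}{2}. \tag{14}$$

Since $r_1-r_0+2=r_1+3$, this proves the first inequality in Theorem 4(iii) and in Theorem 5.

It remains to compare with (5). For $a,b\ge2$ we have $ab\ge2(a+b-2)$, so

$$\frac{2}{k-r_i}\cdot\frac{2}{r_i-r_{i-1}+2}\le\frac{2}{k-r_{i-1}}\qquad(1\le i\le p). \tag{15}$$

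Applying (15) for $i=p,\dots,1$ bounds the expression in parentheses in (14) by $2/(k+1)$. This proves Corollary 8.

Applying (15) only for $i=p,\dots,2$ reduces the second inequality in Theorem 5 to the second inequality in Theorem 4(iii). The latter is equivalent to $r_1(k-r_1-2)\ge2$. In both theorems $k\ge r_1+3$. Moreover $r_1\ge2$, because for $j\in\{0,1\}$ we have $y_j=x_j$, and hence $f'(y_j)(x_{j+1}-x_j)=-f'(x_j)^2/L\le0$. ∎

## Appendix C. Running Without the Stopping Rule

This appendix is not needed under the convention of [7]. We show that Proposition 3, and hence everything in Appendix B, remains true if Algorithm 1 continues after reaching $S$.

If $x_0\in S$, the iterates are constant. Otherwise we use the notation of Appendix A, and we may assume that $q<\infty$. Let $b:=\sup S\le\infty$. Let $m\ge q$ be the first index with $y_m>b$, or $m:=\infty$ if there is none.

For $j<m$ we have $g_j\ge0$, so the first chain in (11) persists and no restart occurs. For $q\le j<m$ we have $x_{j+1}=y_j\in S$ and $g_j=0$. Thus (5) holds for all $k\le m$, and we are done if $m=\infty$.

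Let $m<\infty$. Then $z_m=z_q$ by (8), and $x_m\ge x_q$. Using (10) with $k=q$, we get

$$t_m(y_m-x_m)=z_m-x_m\le z_q-x_q\le\tfrac{q+2}{q+3}\,x^*\le\tfrac{m+2}{m+3}\,x^*.$$

Fact 1 gives $x_m\le b\le x_{m+1}\le y_m$, so

$$d(x_{m+1})\le y_m-x_m\le\frac{2x^*}{m+3}.$$

This yields (5) for $k=m+1$, and it yields (ii) if $r=m$. If (6) fails at $m$, then $x_{m+1}=x_m=b$, because $f'(y_m)>0$. In that case all later iterates equal $b$ and there is no restart. ∎
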